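# What the Z-bus Method Computes When a DC Power Flow Problem Has No Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence analyses of the Z-bus method stop at the loadability limit. This work asks what the iterates do beyond it, in a possibly meshed direct current (DC) network with ZIP loads and constant-voltage generators. Every such power flow (PF) problem has one distinguished complex solution. If this solution is real and nonsingular, the iterates converge to it from almost every real initialization. If it is not real, then for all demands outside a single ray and almost every initialization, the values taken by each bus voltage during one run follow exactly a Cauchy law. Its center and width are the real and imaginary parts of the complex solution. When the centers are positive, which always holds without constant-current loads, the run is chaotic and yet solves an optimization problem. If bus $n$ is negative during a fraction $\varphi_n$ of the iterations, then shedding the fraction $\sin^2(\pi\varphi_n)$ of its constant-power demand is the unique optimum of a load-shedding problem with an explicit convex cost. The medians of the iterates are the voltages after shedding.

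## I. Introduction

Contingency and planning studies routinely produce PF problems that have no solution. The solver is then stopped after a fixed number of iterations and its output is discarded. These are, however, the cases in which the operator must act, and needs to know where and by how much demand should be reduced.

For DC networks, the solvable cases are well understood. Taheri and Kekatos [1] compare a monotone mapping, the Z-bus method, and an energy function method. They show that the Z-bus updates contract within a ball under light loading, and they report that all three methods fail in 6% of their randomized tests. Convergence regions for AC networks are derived in [2], [3]. Solvability can be decided through monotone dynamics [4], [5], and the solvable demands of a DC grid with constant-power loads are characterized in [6]. None of these results describes the long-run behavior of the Z-bus iterates on an unsolvable instance.

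Unsolvable instances are usually passed to a separate procedure that searches for a nearby solvable one [7]. Erratic PF iterations have been studied through the fractal basins of Newton's method [8]. The complex solutions that appear past the loadability limit are known in holomorphic embedding, where they are regarded as non-physical [9].

The closest mathematical results come from two other areas. The DC PF equations without constant-power generation are a quadratic vector equation, whose solutions in the upper half-plane are studied in random matrix theory [10], [11] and in the spectral theory of trees [12]. Those works concern complex iterates, whereas a PF solver runs on real numbers. In one variable, real rational maps that preserve the upper half-plane send Cauchy laws to Cauchy laws [13], and their ergodic theory is classical [14]. That theory rests on an explicit invariant measure and does not apply to coupled loads. In two variables, certain skew products have been analyzed in [15]. We are not aware of a law of large numbers for real orbits of the coupled iteration.

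The contribution of this work has three parts.

*c1)* Section III singles out one complex PF solution. When it is real and nonsingular, its basin of attraction is shown to have full measure.

*c2)* Section IV contains the main result. When that solution is not real, a single run of the Z-bus method follows an explicit Cauchy law at every bus, for networks of any size. The run has a positive Lyapunov exponent and contracts volume at an explicit rate.

*c3)* Section V shows that the signs of the iterates determine an optimal load curtailment, and that their medians are the restored voltages.

The analysis does not cover constant-power generation, which is allowed in [1].

Vectors and matrices are written in boldface. Vector inequalities, logarithms, and exponentials act entry-wise, and $\preceq$ is the semidefinite order. The diagonal matrix built from $\mathbf x$ is $\operatorname{dg}(\mathbf x)$, and $j=\sqrt{-1}$. The open upper half-plane and unit disc are $\mathbb H$ and $\mathbb D$. Arguments of points in $\mathbb H$ lie in $(0,\pi)$. "Almost every" refers to Lebesgue measure.

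## II. DC Network Modeling

We adopt the model of [1]. The buses in $\mathcal V$ have fixed positive voltages. Each remaining bus $n$ draws the current $i_n^o+g_n^ov_n+p_n/v_n$, where $g_n^o\ge0$ and $p_n\ge0$. Given the line conductances $g_{nm}$ of a connected network, set

$$
G_{nn}:=g_n^o+\sum_m g_{nm},\qquad G_{nm}:=-g_{nm},\qquad k_n:=\sum_{m\in\mathcal V}g_{nm}v_m-i_n^o .
$$

With $\mathbf D(\mathbf v):=\operatorname{dg}(\mathbf v)^{-1}$, the PF equations read

$$
\mathbf G\mathbf v+\mathbf D(\mathbf v)\mathbf p=\mathbf k. \tag{1}
$$

The instance is *solvable* if (1) has a solution $\mathbf v>\mathbf 0$. Writing $\mathbf Z:=\mathbf G^{-1}$ and $\mathbf d:=\mathbf Z\mathbf k$, the Z-bus method is

$$
\mathbf v^{t+1}=\mathbf h(\mathbf v^t):=\mathbf d-\mathbf Z\mathbf D(\mathbf v^t)\mathbf p. \tag{2}
$$

We let (2) continue when a voltage becomes negative.

Buses with $p_n=0$ can be removed by Kron reduction without changing the iterates at the other buses. For $t\ge1$, their voltages are affine functions of the retained voltages with nonnegative coefficients. Parts of the network that interact only through $\mathcal V$ can be treated separately. We therefore consider $P$ buses with $\mathbf p>\mathbf 0$ and an irreducible $\mathbf G$. This matrix is symmetric positive definite with nonpositive off-diagonal entries, so all entries of $\mathbf Z$ are positive.

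We also assume $\mathbf d>\mathbf 0$, since otherwise no constant-power demand can be served. Networks without constant-current loads satisfy $\mathbf k\ge\mathbf 0$, both before and after the reduction.

## III. The Principal Solution

The analysis rests on one observation. Since $v\mapsto-1/v$ preserves $\mathbb H$, and $\mathbf Z$ and $\mathbf p$ are positive, the mapping $\mathbf h$ sends $\mathbb H^P$ into itself. This suggests looking for complex fixed points.

**Definition 1.** A solution $\mathbf w=\mathbf x+j\mathbf y\in\mathbb C^P$ of (1) is *principal* if $\mathbf y\ge\mathbf 0$ and $\boldsymbol\Gamma\preceq\mathbf G$, where $\boldsymbol\Gamma:=\operatorname{dg}(\boldsymbol\gamma)$ and $\gamma_n:=p_n/|w_n|^2$.

Because $p_n/w_n=\gamma_n\bar w_n$, the real and imaginary parts of (1) are

$$
(\mathbf G+\boldsymbol\Gamma)\mathbf x=\mathbf k,\qquad (\mathbf G-\boldsymbol\Gamma)\mathbf y=\mathbf 0. \tag{3}
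$$

By the Perron–Frobenius theorem, any solution with $\mathbf y>\mathbf 0$ is principal.

**Lemma 1.** *There is exactly one principal solution, and it depends continuously on $\mathbf p$. Moreover:*

*a) either $\mathbf y=\mathbf 0$ or $\mathbf y>\mathbf 0$;*

*b) the instance is solvable if and only if $\mathbf y=\mathbf 0$ and $\mathbf x>\mathbf 0$, in which case $\mathbf w$ is the high-voltage solution, that is, the entry-wise largest positive solution;*

*c) if $\mathbf k\ge\mathbf 0$, then $\mathbf x>\mathbf 0$.*

The vector $\mathbf w$ and its spectral bound are familiar from quadratic vector equations [10], [11]. A short direct proof is given in Appendix A.

Without constant-current loads, Lemma 1 shows that every unsolvable instance has $\mathbf x>\mathbf 0$ and $\mathbf y>\mathbf 0$. With such loads, continuity gives the same conclusion for all unsolvable instances close enough to a solvable one. The next result, also proved in Appendix A, deals with real $\mathbf w$.

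**Theorem 1.** *Suppose $\mathbf y=\mathbf 0$ and the PF Jacobian $\mathbf G-\boldsymbol\Gamma$ is nonsingular. Fix $\mathbf a\in\mathbb R^P$ and $\mathbf b>\mathbf 0$. For almost every $\zeta\in\mathbb R$, the iterates (2) initialized at $\mathbf a+\zeta\mathbf b$ are well defined and converge to $\mathbf w$. In particular, they do so from almost every point of $\mathbb R^P$.*

No bound on the loading and no initialization ball are needed. An iterate may pass through negative voltages and still end at the high-voltage solution.

## IV. Statistics of the Z-bus Iterates

Assume from now on that $\mathbf y>\mathbf 0$, and let $\theta_n:=\arg w_n$.

One ray of demands behaves differently from all others. If $\mathbf p=\kappa\operatorname{dg}(\mathbf d)\mathbf k$, then $\mathbf h(\tau\mathbf d)=(1-\kappa/\tau)\mathbf d$. For $\kappa>1/4$, this scalar map is conjugate to a rotation, and it can be periodic. For example, it has period three when $\kappa=1$. A system with a single load is always of this type. We exclude the ray by requiring that

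$$
\mathbf p\ \text{ is not a multiple of }\ \operatorname{dg}(\mathbf d)\mathbf k. \tag{4}
$$

**Theorem 2.** *Assume (4), and fix a nonzero vector $\mathbf c\ge\mathbf 0$.*

*i) Suppose $\mathbf y>\mathbf 0$, and fix $\mathbf a\in\mathbb R^P$ and $\mathbf b>\mathbf 0$. For almost every $\zeta\in\mathbb R$, the iterates initialized at $\mathbf a+\zeta\mathbf b$ are well defined and satisfy*

$$
\lim_{T\to\infty}\frac{\#\{t<T:\ \mathbf c^\top\mathbf v^t<r\}}{T}
=\frac12+\frac1\pi\arctan\frac{r-\mathbf c^\top\mathbf x}{\mathbf c^\top\mathbf y}
\quad\text{for all } r\in\mathbb R, \tag{5}
$$

$$
\lim_{T\to\infty}\frac1T\sum_{t<T}\log|\mathbf c^\top\mathbf v^t|=\log|\mathbf c^\top\mathbf w|. \tag{6}
$$

*The errors in (6), and in (5) at $r=0$, are $O(T^{-1/2}\log^2T)$.*

*ii) Replace $\mathbf p$ by $\lambda\mathbf p$ and use the standard initialization $\mathbf v^0=\mathbf d$. The same conclusions hold for almost every $\lambda>0$ whose principal solution is not real.*

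By Fubini's theorem, part i) covers almost every initialization in $\mathbb R^P$. Taking $\mathbf c$ to be a coordinate vector, the voltage at bus $n$ has median $x_n$ and quartiles $x_n\pm y_n$. The fraction of iterations in which it is negative is

$$
\varphi_n=\theta_n/\pi. \tag{7}
$$

Thus a run in real arithmetic recovers the modulus of $w_n$ from (6) and its argument from (7). Other choices of $\mathbf c$ cover the buses removed by Kron reduction.

Theorem 2 is proved in Appendix B. The difficulty is to pass from an ensemble of runs to a single run, since no joint invariant density is at hand. We make $\zeta$ complex and write the correlation between iterations $s$ and $t$ as an integral over complex $\zeta$. Where $\mathbf v^s$ lies well inside $\mathbb H^P$, the later iterate $\mathbf v^t$ is close to $\mathbf w$ and contributes little. Where it does not, the contribution of $\mathbf v^s$ is small. Correlations therefore decay exponentially.

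The limit in (5) has no atoms. Hence (2) has no attracting cycle of any period when $\mathbf y>\mathbf 0$ and (4) holds. The following result, shown in Appendix C, establishes that the iterates are chaotic.

**Theorem 3.** *Assume (4), $\mathbf x>\mathbf 0$, and $\mathbf y>\mathbf 0$. Consider a run satisfying (5)–(6) for every coordinate vector $\mathbf c$, and let $\mathbf J_T:=\partial\mathbf v^T/\partial\mathbf v^0$. Then*

$$
\liminf_{T\to\infty}\frac1T\log\|\mathbf J_T\|>0,
\qquad
\lim_{T\to\infty}\frac1T\log\det\mathbf J_T=\log\det(\mathbf Z\boldsymbol\Gamma)<0 .
$$

## V. Load Shedding

Call a curtailment $\boldsymbol\sigma\in[0,1]^P$ *admissible* if the instance with demands $(1-\sigma_n)p_n$ is solvable. Consider the problem

$$
\min_{\boldsymbol\sigma\ \text{admissible}}\ \sum_{n=1}^P p_n\,\psi(\sigma_n),
\qquad
\psi(\sigma):=\arcsin\sqrt\sigma-\sqrt{\sigma(1-\sigma)}. \tag{8}
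$$

The marginal cost $\psi'(\sigma)=\sqrt{\sigma/(1-\sigma)}$ is the square root of the ratio of shed to served demand. The cost is strictly convex and behaves as $\frac23\sigma^{3/2}$ for small $\sigma$. It therefore spreads the curtailment over the buses.

**Theorem 4.** *Suppose $\mathbf x>\mathbf 0$ and $\mathbf y>\mathbf 0$. The unique minimizer of (8) is*

$$
\sigma_n^\star=\sin^2\theta_n .
$$

*After this curtailment, $\mathbf x$ is the only positive PF solution, and the PF Jacobian at $\mathbf x$ is singular with null vector $\mathbf y$. Furthermore, the loadability limit $\lambda^\star:=\sup\{\lambda:\lambda\mathbf p\text{ is solvable}\}$ satisfies*

$$
\min_n\cos\theta_n\ \le\ \sqrt{\lambda^\star}\ \le\ \frac{\sum_np_n\sin\theta_n\cos\theta_n}{\sum_np_n\sin\theta_n}. \tag{9}
$$

The proof is in Appendix D. In view of (7), both $\boldsymbol\sigma^\star$ and the bounds in (9) are obtained by counting the signs of the failed iterates. The medians give the point of voltage collapse reached after shedding, and the interquartile ranges give the collapse mode at that point.

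## VI. A Three-Bus Example

Consider a source at 1 pu that feeds two loads in series through lines of unit conductance, with

$$
\mathbf G=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad
\mathbf k=\begin{bmatrix}1\\0\end{bmatrix},\qquad
\mathbf p=\frac1{49}\begin{bmatrix}10\\6\end{bmatrix}.
$$

Substitution into (3) shows that $\mathbf w=\frac17[4+2j,\ 3+3j]^\top$ and $\boldsymbol\Gamma=\operatorname{dg}(\frac12,\frac13)$. The instance is unsolvable, and (4) holds. The theorems give the following limits for almost every run. These values are computed from the formulas, not simulated.

| | Bus 1 | Bus 2 |
|---|---|---|
| Median of the iterates | $4/7$ | $3/7$ |
| Quartiles | $2/7,\ 6/7$ | $0,\ 6/7$ |
| Fraction of negative iterates | $\arctan(1/2)/\pi\approx0.148$ | $1/4$ |
| Optimal curtailment | $20\%$ | $50\%$ |

In geometric mean, each iteration multiplies areas by $1/6$. The bounds in (9) give $0.5\le\lambda^\star\le0.646$.

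## VII. Conclusions

For DC networks with ZIP loads and constant-voltage generators, the long-run behavior of the Z-bus method is governed by one complex solution on both sides of the loadability limit. The exceptions are real principal solutions with a singular Jacobian and the ray excluded by (4). When the principal solution is not real, it can be read from the statistics of a single run. When its real part is also positive, it solves the load-shedding problem (8).

The results assume exact arithmetic. Whether the joint empirical law of all voltages converges is left open. So is the case of constant-power generation, for which $\mathbf h$ no longer preserves $\mathbb H^P$.

## Appendix A

*Proof of Lemma 1.* For existence, maximize

$$
\sum_np_n\log\gamma_n+\mathbf k^\top(\mathbf G+\boldsymbol\Gamma)^{-1}\mathbf k
$$

over $\boldsymbol\gamma>\mathbf 0$ with $\boldsymbol\Gamma\preceq\mathbf G$. This set is nonempty and bounded. The second term is bounded, and the first tends to $-\infty$ when some $\gamma_n\to0$. A maximizer therefore exists.

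At the maximizer, put $\mathbf x:=(\mathbf G+\boldsymbol\Gamma)^{-1}\mathbf k$. The partial derivatives of the objective are $p_n/\gamma_n-x_n^2$. By Perron–Frobenius, the least eigenvalue of $\mathbf G-\boldsymbol\Gamma$ is simple and has a unit eigenvector $\mathbf e>\mathbf 0$. It is thus smooth in $\boldsymbol\gamma$, with partial derivatives $-e_n^2\ne0$. The Lagrange conditions provide $\tau\ge0$ such that

$$
p_n/\gamma_n-x_n^2=\tau e_n^2\quad\text{for all }n,\qquad \tau(\mathbf G-\boldsymbol\Gamma)\mathbf e=\mathbf 0 .
$$

With $\mathbf y:=\sqrt\tau\,\mathbf e$, we obtain (3) and $\gamma_n|w_n|^2=p_n$. This is a principal solution satisfying a).

For uniqueness, let $\mathbf w'$ be another principal solution and set $\boldsymbol\delta:=\mathbf w-\mathbf w'$. Subtracting the two versions of (1) gives $(\mathbf G\boldsymbol\delta)_n=p_n\delta_n/(w_nw_n')$. Hence

$$
0\le\boldsymbol\delta^{*}(2\mathbf G-\boldsymbol\Gamma-\boldsymbol\Gamma')\boldsymbol\delta
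=-\sum_np_n|\delta_n|^2\left|\frac1{\bar w_n}-\frac1{w_n'}\right|^2 .
$$

Each $w_n'$ thus equals $w_n$ or $\bar w_n$. Since both imaginary parts are nonnegative, $\mathbf w'=\mathbf w$.

The bound $\gamma_n\le G_{nn}$ gives $|w_n|^2\ge p_n/G_{nn}$, and then $\mathbf w=\mathbf h(\mathbf w)$ bounds $|w_n|$ from above. Both bounds are locally uniform in $\mathbf p>\mathbf 0$. Limits of principal solutions are principal, so continuity follows from uniqueness.

For b), we use the usual monotone argument [1], [4]. The mapping $\mathbf h$ is order-preserving on positive vectors, where it is bounded above by $\mathbf d$. If some $\mathbf v>\mathbf 0$ satisfies $\mathbf v\le\mathbf h(\mathbf v)$, the iterates from $\mathbf d$ decrease to a solution $\mathbf v^\star$ that dominates every such $\mathbf v$. This applies to every solvable instance.

Let $\mathbf e^\star>\mathbf 0$ be the Perron vector of $\mathbf h'(\mathbf v^\star)=\mathbf Z\boldsymbol\Gamma^\star$, where $\gamma_n^\star:=p_n/(v_n^\star)^2$. If its eigenvalue exceeded one, then $\mathbf v^\star+\epsilon\mathbf e^\star\le\mathbf h(\mathbf v^\star+\epsilon\mathbf e^\star)$ for small $\epsilon>0$, which contradicts the dominance of $\mathbf v^\star$. Hence $\boldsymbol\Gamma^\star\preceq\mathbf G$ and $\mathbf v^\star=\mathbf w$. The converse in b) is immediate.

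Claim c) holds because $(\mathbf G+\boldsymbol\Gamma)^{-1}$ has positive entries and $\mathbf k\neq\mathbf 0$. ∎

*Proof of Theorem 1.* The matrix $\mathbf h'(\mathbf w)=\mathbf Z\boldsymbol\Gamma$ has spectral radius below one. All orbits starting in some complex neighborhood $\mathcal W$ of $\mathbf w$ therefore converge to $\mathbf w$.

As functions of $\mathbf v^0\in\mathbb H^P$, the quantities $1/(v_n^t+j)$ are holomorphic and bounded by one. They converge to a constant on the nonempty open set $\mathcal W\cap\mathbb H^P$. By Vitali's theorem, $\mathbf v^t\to\mathbf w$ for every $\mathbf v^0\in\mathbb H^P$.

Now let $\mathbf v^0=\mathbf a+\zeta\mathbf b$. Each $v_n^t(\zeta)$ is a real rational function that maps $\mathbb H$ into $\mathbb H$. It has finitely many zeros and poles, so the run is well defined outside a countable set of real $\zeta$.

Draw $\zeta$ from the standard Cauchy law. Poisson's formula for the bounded harmonic function $\arg(v_n^t(\zeta)-r)$ gives, as in [13],

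$$
\Pr\{v_n^t(\zeta)<r\}=\frac1\pi\arg\big(v_n^t(j)-r\big).
$$

Since $\mathbf v^t(j)\to\mathbf w$, it follows that $\mathbf v^t(\zeta)\to\mathbf w$ in probability. Almost surely, some iterate then lies in $\mathcal W$, and the run converges. The last claim follows from Fubini's theorem. ∎

## Appendix B

On $\mathbb D$, define the measure $d\nu:=\frac1{2\pi}\log\frac1{|\xi|}\,dA(\xi)$, where $dA$ is area. Let $\langle\cdot,\cdot\rangle$ be the normalized $L^2$ inner product on the unit circle. We use three known facts.

*f1) Green's formula* [16, Ch. VI]. If $\Phi$ is smooth and subharmonic on $\mathbb D$, then $\int\Delta\Phi\,d\nu$ equals the limit of the mean of $\Phi-\Phi(0)$ over circles $|\xi|=\varrho$ as $\varrho\uparrow1$.

*f2) Littlewood–Paley identity* [16, Ch. VI]. For $F,\tilde F$ in the Hardy space $H^2$,

$$
\langle F,\tilde F\rangle=F(0)\overline{\tilde F(0)}+4\int F'\,\overline{\tilde F'}\,d\nu .
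$$

Holomorphic functions with bounded imaginary part belong to $H^2$.

*f3) Gál–Koksma theorem* [17]. If $\|\sum_{t=S}^{S+T-1}F^t\|_{L^2}^2\le CT$ for all $S\ge0$ and $T\ge1$, then $\sum_{t<T}F^t=O(T^{1/2}\log^2T)$ almost everywhere.

The next two estimates are of a standard type in Hardy space theory. We prove them in the form needed.

**Lemma 2.** *Let $u$ be harmonic on $\mathbb D$ with $|u|\le\pi$. For every interval $I$, every holomorphic $R:\mathbb D\to\mathbb H$, and every $\epsilon>0$,*

$$
\int_{\{u\in I\}}|\nabla u|^2d\nu\le4\pi|I|, \tag{10}
$$

$$
\int_{\{|R|\ge1/\epsilon\}}|\nabla u|^2d\nu\le20\pi^2\epsilon\,|R(0)|. \tag{11}
$$

*Proof.* For (10), take a smooth convex $\phi$ with $\phi''\ge1$ on $I$ and $|\phi'|\le2|I|$. Apply f1) to $\phi(u)$, whose Laplacian is $\phi''(u)|\nabla u|^2$.

For (11), put $f:=\epsilon R/(\epsilon R+j)$. Then $|f|^2\le\operatorname{Re}f$ and $|f(0)|\le\epsilon|R(0)|$, and $|f|\ge\frac12$ wherever $|R|\ge1/\epsilon$. The function $\Phi:=|f|^2(u^2+4\pi^2)$ satisfies

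$$
\Delta\Phi\ge16\pi^2|f'|^2-8\pi|f||f'||\nabla u|+2|f|^2|\nabla u|^2\ge|f|^2|\nabla u|^2 .
$$

Its circular means are at most $5\pi^2\operatorname{Re}f(0)$. Now apply f1). ∎

*Proof of Theorem 2.* Both parts concern a family of mappings

$$
\mathbf h_\zeta(\mathbf v):=\mathbf d(\zeta)-\mathbf Z\mathbf D(\mathbf v)\mathbf p
$$

with initial points $\mathbf v^0(\zeta)$. For i), take $\mathbf d(\zeta)=\mathbf d$ and $\mathbf v^0(\zeta)=\mathbf a+\zeta\mathbf b$. For ii), divide all voltages by $\sqrt\lambda$. This restores the demand $\mathbf p$ and gives $\mathbf d(\zeta)=\mathbf v^0(\zeta)=\zeta\mathbf d$ with $\zeta=\lambda^{-1/2}$. The rescaling preserves principal solutions, condition (4), and the conclusions.

As in Appendix A, the run is well defined outside a countable set of real $\zeta$. For $\zeta\in\mathbb H$, the mapping $\mathbf h_\zeta$ preserves $\mathbb H^P$, and all iterates lie in $\mathbb H^P$. Moreover, $\operatorname{Im}\mathbf v^t$ is a nonnegative combination of fixed positive vectors, namely $\mathbf b$, $\mathbf d$, and the columns of $\mathbf Z$. There is thus a constant $C$ such that

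$$
\operatorname{Im}v_n^t\le C\operatorname{Im}v_m^t\qquad\text{for all } n,m,t. \tag{12}
$$

Fix a real $\zeta_0$, positive in case ii), at which the principal solution $\mathbf w$ is not real. It suffices to prove the claims for almost every real $\zeta$ near $\zeta_0$.

*Step 1: The linearization contracts in two steps.* The angles $\theta_n$ are not all equal. If they all equaled $\theta$, then $\mathbf x=\mathbf y\cot\theta$, and (3) would give $\mathbf k=2\mathbf G\mathbf x=2\boldsymbol\Gamma\mathbf x$ for the data at $\zeta_0$. Hence $\mathbf d=2\mathbf x$ and $p_n=d_nk_n/(4\cos^2\theta)$, contrary to (4).

By (3), the matrix

$$
\boldsymbol\Pi:=\operatorname{dg}(\mathbf y)^{-1}\mathbf Z\boldsymbol\Gamma\operatorname{dg}(\mathbf y) \tag{13}
$$

has positive entries and unit row sums. The matrix $\mathbf M:=\operatorname{dg}(\mathbf y)^{-1}\mathbf h'(\mathbf w)\operatorname{dg}(\mathbf y)$ has entries $\Pi_{nm}e^{-2j\theta_m}$. The phases $e^{-2j\theta_m}$ are not all equal, so the triangle inequality is strict and

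$$
\|\mathbf M^2\|_\infty=\max_n\sum_l\Big|\sum_m\Pi_{nm}e^{-2j\theta_m}\Pi_{ml}\Big|<1 .
$$

In particular, $\mathbf I-\mathbf h'(\mathbf w)$ is invertible. The implicit function theorem gives a holomorphic fixed point $\mathbf w(\zeta)\in\mathbb H^P$ of $\mathbf h_\zeta$ on a neighborhood of a closed disc $\mathcal B$ centered at $\zeta_0$. For real $\zeta$, this is the principal solution.

Define $\mathbf M(\zeta)$ as above, using $\mathbf w(\zeta)$ and its imaginary part. Shrink $\mathcal B$ so that its radius is at most one and $\|\mathbf M(\zeta)^2\|_\infty\le\alpha<1$ on $\mathcal B$. Let $\mathcal B^+$ be the open upper half of $\mathcal B$.

*Step 2: Global contraction in $\mathbb H^P$.* Contraction of such recursions in the hyperbolic metric is used in [10], [12]. We need a quantitative version. Fix $\zeta\in\mathcal B^+$, write $\mathbf w=\mathbf w(\zeta)$, and define

$$
z_n:=\frac{v_n-w_n}{v_n-\bar w_n},\qquad Q(\mathbf v):=\frac{\|\mathbf z\|_\infty}{1-\|\mathbf z\|_\infty}.
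$$

We have $v_n-w_n=2jy_nz_n/(1-z_n)$ and $1-|z_n|^2=4y_n\operatorname{Im}v_n/|v_n-\bar w_n|^2$. Hence, uniformly on $\mathcal B^+$,

$$
\|\mathbf v-\mathbf w\|_\infty\le CQ(\mathbf v),\qquad Q(\mathbf v)\le C\max_n\frac{1+|v_n|^2}{\operatorname{Im}v_n}. \tag{14}
$$

In the coordinates $\mathbf z$, the mapping $\mathbf h_\zeta$ is a holomorphic self-map of $\mathbb D^P$. It fixes the origin and has Jacobian $\mathbf M(\zeta)$ there. By the Schwarz lemma on lines through the origin, it does not increase $Q$.

Let $\boldsymbol\Psi$ be its second iterate, and let $\varrho:=\|\mathbf z\|_\infty>0$. The function $\tau\mapsto\Psi_n(\tau\mathbf z/\varrho)/\tau$ is bounded by one on $\mathbb D$ and by $\alpha$ at zero. The Schwarz–Pick lemma yields

$$
\|\boldsymbol\Psi(\mathbf z)\|_\infty\le\varrho':=\varrho\,\frac{\varrho+\alpha}{1+\alpha\varrho},
\qquad
\frac{\varrho'}{1-\varrho'}=\frac{\varrho+\alpha}{1+\varrho}\cdot\frac{\varrho}{1-\varrho}\le\frac{1+\alpha}2\cdot\frac{\varrho}{1-\varrho}.
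$$

With $\rho:=\sqrt{(1+\alpha)/2}<1$, we conclude that

$$
Q(\mathbf v^t)\le C\rho^{t-s}Q(\mathbf v^s)\qquad\text{for } t\ge s,\ \zeta\in\mathcal B^+. \tag{15}
$$

*Step 3: Decay of correlations.* Let $\xi\mapsto\zeta(\xi)$ map $\mathbb D$ conformally onto $\mathcal B^+$, and regard all quantities as functions of $\xi$. Fix $r\in\mathbb R$ and set

$$
L^t:=\log(\mathbf c^\top\mathbf v^t-r),\qquad L:=\log(\mathbf c^\top\mathbf w-r),\qquad F^t:=L^t-L .
$$

Below, the constants $C$ do not depend on $s$, $t$, or $\xi$.

Since $|\operatorname{Im}F^t|\le\pi$, we have $F^t\in H^2$. Since $|(F^t)'|=|\nabla\operatorname{Im}F^t|$, inequality (10) gives

$$
\int|(F^t)'|^2d\nu\le C. \tag{16}
$$

At $\xi=0$, (14)–(15) show that the iterates stay in a compact subset of $\mathbb H^P$ and that $|F^t(0)|\le C\rho^t$.

Fix $t\ge s$ and put $\epsilon:=\rho^{(t-s)/5}$. Let $\mathcal A\subseteq\mathbb D$ be the set on which at least one of the following holds:

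- *a1)* $\operatorname{Im}\zeta\ge\epsilon$;
- *a2)* $\|\mathbf v^s\|_\infty<1/\epsilon$, $\ |\mathbf c^\top\mathbf v^s-r|>\epsilon$, and $\epsilon\le\operatorname{Im}L^s\le\pi-\epsilon$.

Under a1), (14) gives $Q(\mathbf v^0)\le C/\epsilon$, so $Q(\mathbf v^s)\le C/\epsilon$ by (15). Under a2), we have $\operatorname{Im}\mathbf c^\top\mathbf v^s\ge\epsilon\sin\epsilon$. Then (12) gives $\operatorname{Im}v_n^s\ge\epsilon^2/C$ for all $n$, and (14) gives $Q(\mathbf v^s)\le C\epsilon^{-4}$. In both cases,

$$
\|\mathbf v^t-\mathbf w\|_\infty\le C\rho^{t-s}\epsilon^{-4}=C\epsilon .
$$

Because $|\mathbf c^\top\mathbf w-r|\ge\mathbf c^\top\mathbf y$ is bounded away from zero, it follows that $|\operatorname{Im}F^t|\le C\epsilon$ on $\mathcal A$. By (10),

$$
\int_{\mathcal A}|(F^t)'|^2d\nu\le C\epsilon. \tag{17}
$$

Outside $\mathcal A$, one of the three requirements in a2) fails. Apply Lemma 2 to $u=\operatorname{Im}L^s$ as follows:

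- for the first requirement, use (11) with $R=v_n^s$ for each $n$;
- for the second, use (11) with $R=-1/(\mathbf c^\top\mathbf v^s-r)$;
- for the third, use (10) with the intervals $[0,\epsilon]$ and $[\pi-\epsilon,\pi]$.

The values $R(0)$ are bounded uniformly in $s$, so $\int_{\mathbb D\setminus\mathcal A}|(L^s)'|^2d\nu\le C\epsilon$.

Condition a1) also fails outside $\mathcal A$. Since $|L'|\le C|\zeta'(\xi)|$, inequality (10) with $u=\operatorname{Im}\zeta(\xi)$ gives the same bound for $L$. Therefore

$$
\int_{\mathbb D\setminus\mathcal A}|(F^s)'|^2d\nu\le C\epsilon. \tag{18}
$$

Split the integral in f2) over $\mathcal A$ and its complement. The Cauchy–Schwarz inequality and (16)–(18) give

$$
|\langle F^t,F^s\rangle|\le C\rho^{t+s}+C\sqrt\epsilon\le C\rho^{(t-s)/10}. \tag{19}
$$

*Step 4: Almost everywhere convergence.* Summing (19) verifies the hypothesis of f3). Hence $\frac1T\sum_{t<T}F^t=O(T^{-1/2}\log^2T)$ almost everywhere on the unit circle.

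By reflection, the conformal map extends analytically, with nonzero derivative, across the arc that corresponds to the open diameter of $\mathcal B$. The estimate thus holds for almost every real $\zeta\in\mathcal B$. At such points,

$$
F^t=\log|\mathbf c^\top\mathbf v^t-r|+j\pi\,\mathbb 1\{\mathbf c^\top\mathbf v^t<r\}-\log(\mathbf c^\top\mathbf w-r).
$$

The imaginary part gives (5) for the chosen $r$. The real part at $r=0$ gives (6). Both come with the stated rate. Finally, (5) holds simultaneously for all rational $r$. It extends to all real $r$ by monotonicity and the continuity of the limit. ∎

## Appendix C

*Proof of Theorem 3.* Put $q_n^t:=|w_n|^2/(v_n^t)^2$. By (6), the time average of $\log q_n^t$ tends to zero. With $\boldsymbol\Pi$ as in (13),

$$
\mathbf h'(\mathbf v^t)=\operatorname{dg}(\mathbf y)\,\boldsymbol\Pi\operatorname{dg}(\mathbf q^t)\operatorname{dg}(\mathbf y)^{-1}.
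$$

Taking determinants gives the second limit. The eigenvalues of $\mathbf Z\boldsymbol\Gamma$ lie in $(0,1]$, the eigenvalue one is simple, and (4) forces $P\ge2$. The limit is therefore negative.

For the first claim, let $\boldsymbol\mu>\mathbf 0$ be the stationary probability vector of $\boldsymbol\Pi$. Define

$$
\boldsymbol\eta^0:=\mathbf 1,\qquad
\boldsymbol\ell^t:=\log\mathbf q^t+\log\boldsymbol\eta^t,\qquad
\boldsymbol\eta^{t+1}:=\boldsymbol\Pi e^{\boldsymbol\ell^t}.
$$

Then $\mathbf J_T\mathbf y=\operatorname{dg}(\mathbf y)\boldsymbol\eta^T$, and

$$
\boldsymbol\mu^\top\log\boldsymbol\eta^T=\sum_{t<T}\boldsymbol\mu^\top\log\mathbf q^t+\sum_{t<T}\Theta(\boldsymbol\ell^t),
\qquad
\Theta(\boldsymbol\ell):=\boldsymbol\mu^\top\log(\boldsymbol\Pi e^{\boldsymbol\ell})-\boldsymbol\mu^\top\boldsymbol\ell. \tag{20}
$$

The first sum is $o(T)$, so it remains to bound the second.

Write $\operatorname{osc}\boldsymbol\ell:=\max_n\ell_n-\min_n\ell_n$. The function $\Theta$ is convex and unchanged by adding multiples of $\mathbf 1$. By Jensen's inequality, it is nonnegative and vanishes only when $\operatorname{osc}\boldsymbol\ell=0$. Compactness and convexity then give, for each $\delta>0$, a constant $\Theta_\delta>0$ such that $\Theta(\boldsymbol\ell)\ge\Theta_\delta$ whenever $\operatorname{osc}\boldsymbol\ell\ge\delta$.

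The angles lie in $(0,\pi/2)$ and are not all equal. Choose $n$, $m$, and $\delta>0$ with $\sin\theta_n>e^\delta\sin\theta_m$. By (5), the limiting law of $v_n^t/|w_n|$ has density $\sin\theta_n/\pi$ at zero, and likewise for $m$. For small $r>0$, the event $|v_n^t|<r|w_n|$ therefore has a strictly larger frequency than the event $|v_m^t|<e^\delta r|w_m|$. Hence $\operatorname{osc}\log\mathbf q^t\ge2\delta$ on a set of times of positive lower density.

Since $\boldsymbol\Pi$ is stochastic, $\operatorname{osc}\log\boldsymbol\eta^t\le\operatorname{osc}\boldsymbol\ell^{t-1}$. At each of these times $t\ge1$, it follows that

$$
2\delta\le\operatorname{osc}\boldsymbol\ell^t+\operatorname{osc}\boldsymbol\ell^{t-1},
$$

and so $\Theta(\boldsymbol\ell^t)+\Theta(\boldsymbol\ell^{t-1})\ge\Theta_\delta$. The second sum in (20) thus grows at least linearly in $T$. ∎

## Appendix D

*Proof of Theorem 4.* The curtailed demands are $p_n\cos^2\theta_n=\gamma_nx_n^2$. By (3), the vector $\mathbf x$ solves the PF equations for these demands. The Jacobian at $\mathbf x$ is $\mathbf G-\boldsymbol\Gamma$, which annihilates $\mathbf y$.

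Let $\mathbf v>\mathbf 0$ solve the PF equations for any demands $\beta_n^2p_n$ with $\beta_n\ge0$. Multiply these equations by $\mathbf y^\top$. From (3), we have $\mathbf y^\top\mathbf G=\mathbf y^\top\boldsymbol\Gamma$ and $\mathbf y^\top\mathbf k=2\mathbf y^\top\boldsymbol\Gamma\mathbf x$, so

$$
\sum_ny_n\left(\gamma_nv_n+\frac{\beta_n^2p_n}{v_n}\right)=2\sum_np_n\sin\theta_n\cos\theta_n .
$$

By the arithmetic-geometric mean inequality, the $n$-th term on the left is at least $2p_n\beta_n\sin\theta_n$. Therefore

$$
\sum_np_n\sin\theta_n\,(\beta_n-\cos\theta_n)\le0. \tag{21}
$$

If $\beta_n=\cos\theta_n$ for all $n$, each of these inequalities is tight, which forces $\mathbf v=\mathbf x$.

The function $\beta\mapsto\psi(1-\beta^2)$ has derivative $-2\sqrt{1-\beta^2}$, so it is strictly convex on $[0,1]$. For an admissible $\boldsymbol\sigma$ and $\beta_n:=\sqrt{1-\sigma_n}$, this gives

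$$
\psi(\sigma_n)-\psi(\sigma_n^\star)\ge-2\sin\theta_n\,(\beta_n-\cos\theta_n),
$$

with equality only if $\sigma_n=\sigma_n^\star$. Multiplying by $p_n$, summing, and using (21) shows that $\boldsymbol\sigma^\star$ is the unique minimizer of (8).

The upper bound in (9) is (21) with all $\beta_n=\sqrt\lambda$. For the lower bound, take $\lambda=\min_n\cos^2\theta_n$. Then $\mathbf x\le\mathbf d-\lambda\mathbf Z\mathbf D(\mathbf x)\mathbf p$, and the monotone argument of Appendix A shows that $\lambda\mathbf p$ is solvable. ∎
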